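# Nonlinear filtering of detectable systems in long time: a zooming convolution approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolution particle filter of Rossi and Vila needs only a simulator of the system. However, its error bound grows like $2^t$, and with a bounded bandwidth it almost surely loses an unstable linear Gaussian signal. We remove this divergence by halving the bandwidth while some simulated observation stays close to the real one, and enlarging it sharply otherwise. Suppose that the system differs from a globally Lipschitz, detectable deterministic system by noises with bounded $p$-th moments. With a large enough enlargement factor and a large enough fixed number of particles, the tracking error is then bounded in $L_p$ uniformly in time. Detectability is necessary for any estimator to be equally robust. The number of particles is exponential in the state dimension, and no simulation method can avoid this. Under further tail and density assumptions, this filter can guide ordinary convolution filters so that the one-step kernel error bound holds uniformly in time, up to logarithms. The result covers unstable, partially observed systems with nondegenerate state noise and null observation noise.

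## 1. Introduction

A filter has to follow the state of a dynamical system for as long as observations arrive. For linear systems the condition for this is classical. The error of the Kalman filter stays bounded when the system is detectable, that is, when every mode which does not die out shows in the observations. The signal itself may be unstable.

Monte Carlo filters (Gordon & al., 1993) apply to far more general systems, but their long time theory is more restrictive. Time-uniform error bounds were obtained under mixing assumptions by (Del Moral & Guionnet, 2001) and (LeGland & Oudjane, 2004), and for sufficiently accurate observations by (Heine & Crisan, 2008). Consistency in time average was proved for ergodic signals, under a tightness condition, by (van Handel, 2009). Recently (Del Moral & Gerber, 2026) allowed unstable signals when the likelihood confines the state. Their observations must satisfy a compatibility condition, which data generated by the model meet only on finite horizons. All these filters evaluate the likelihood. Filters designed for small or degenerate observation noise exploit the structure of the model (Zhumekenov & al., 2026).

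Convolution kernels were proposed as a remedy for divergence by (Hürzeler & Künsch, 1998), and as a substitute for an unknown likelihood by (Del Moral & al., 2001). The resampled convolution filter (R-CF) of (Rossi & Vila, 2006) combines the two uses with a single bandwidth. It is closely related to the later ABC filters (Jasra & al., 2012). Rossi and Vila name three drawbacks of particle filters: the need for a likelihood, the failure under small or null observation noise, and divergence in long time. Their theorems settle the first. These theorems assume a joint density of state and observation, which excludes null noise, and the error bound carries a factor $2^t-1$. The choice of the bandwidth is left open.

We show that this choice decides whether the filter diverges. With a simple feedback rule for the bandwidth, the R-CF tracks every system that has a Lipschitz detectable deterministic part and noises with bounded moments. We determine the order in the dimension of the logarithm of the number of simulations needed for this. When the noises have exponential tails and suitable densities exist, we then obtain a time-uniform approximation of the optimal filter, for which the observation noise may vanish. To our knowledge, no filter using only simulation was known to have either property for detectable systems.

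The rule borrows the zooming idea of quantized control (Brockett & Liberzon, 2000; Nair & Evans, 2004), where the dynamics is known and the quantizer is designed for it. Enlarging an ensemble after a large prediction error is also familiar in robot localization (Ueda & al., 2004) and in ensemble Kalman filtering (Tong & al., 2016).

Section 2 gives the setting, and Section 3 shows that the usual bandwidths diverge. The zooming filter is studied in Section 4 and the approximation of the optimal filter in Section 5. Section 6 contains examples. Tools are collected in Appendix A and proofs in Appendix B.

## 2. The filtering context

Consider the system

$$x_t=f_t(x_{t-1},\varepsilon_t),\qquad y_t=g_t(x_t,\eta_t),\tag{1}$$

where $x_t\in\mathbb R^d$, $y_t\in\mathbb R^q$, the maps are Borel, and $x_0$ and all the noises are independent. The optimal filter $\pi_t$ is the law of $x_t$ given $y_{1:t}$. Both equations can be simulated from any state, independently of the real system.

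We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball. The $L_p$ norm of a random variable is $\|\cdot\|_p$. The total variation norm of a measure is $\|\cdot\|$; it equals the $L_1$ norm of the density when there is one.

Assumptions:

**(H1)** There are $L$-Lipschitz maps $F_t:\mathbb R^d\to\mathbb R^d$ and $G_t:\mathbb R^d\to\mathbb R^q$, with $L\ge1$, such that for some $p\ge1$

$$\sigma_p=\sup_{t,x}\|f_t(x,\varepsilon_t)-F_t(x)\|_p+\sup_{t,x}\|g_t(x,\eta_t)-G_t(x)\|_p<\infty .$$

We call $(F_t,G_t)$ the *skeleton*.

**(H2)** The skeleton is *detectable*. That is, there is an integer $\ell$ such that any two solutions of $x_t=F_t(x_{t-1})$, $y_t=G_t(x_t)$, started at any time $s$, satisfy

$$|x_{s+\ell}-x'_{s+\ell}|\le\tfrac12|x_s-x'_s|+L\sum_{j=1}^{\ell}|y_{s+j}-y'_{s+j}|.\tag{2}$$

The filters below do not know the skeleton. The maps $f_t,g_t$ may be discontinuous, and the noises may be non-additive, singular or null. Condition (2) is the exponential form of the detectability of (Sontag & Wang, 1997).

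The *residuals* of an arbitrary sequence $(x_t,y_t)$ are

$$w_t=|x_t-F_t(x_{t-1})|+|y_t-G_t(x_t)| .$$

For a solution of (1), the $L_p$ norm of $w_t$ given the past is at most $\sigma_p$.

## 3. From the Convolution Filter to the Zooming Convolution Filter

One step of the R-CF draws $\bar x^1_{t-1},\dots,\bar x^n_{t-1}$ independently from the current estimate $\pi^n_{t-1}$. It simulates $(\tilde x^i_t,\tilde y^i_t)$ from $\bar x^i_{t-1}$ by (1), and sets

$$\pi^n_t(dx)=\frac{\sum_{i}K^y_{h_t}(y_t-\tilde y^i_t)\,K^x_{h_t}(x-\tilde x^i_t)}{\sum_{i}K^y_{h_t}(y_t-\tilde y^i_t)}\,dx.\tag{3}$$

Here $K_h$ is the kernel $K$ rescaled by $h$. Thus a new particle is made by choosing a parent, adding $h_tU$ with $U\sim K^x$, and applying the state equation.

The next result holds for any rule of choosing the parents. It therefore includes the bootstrap filter, for which $h_t=0$.

**THEOREM 3.1 (divergence for the usual bandwidths).** *Let $d=1$ and $\varepsilon_t\sim N(0,1)$, and let $K^x$ be symmetric with $\mathbb E\log(1+|U|)<\infty$. Let $n$ and the observation equation be arbitrary, and put $\Delta_t=\min_i|\tilde x^i_t-x_t|$.*

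*(a) If $x_t=ax_{t-1}+\varepsilon_t$ with $a>1$, and $h_t\le\bar h$ for a constant $\bar h$, then $\liminf_t a^{-t}\Delta_t>0$ almost surely.*

*(b) If $x_t=4(x_{t-1}-2^t)_++\varepsilon_t$, the system and the particles start at $0$, and $h_t\le c(1+\max_i|\tilde x^i_t|)$ for a constant $c$, then with positive probability $\Delta_t\ge2^t$ for all $t\ge1$.*

Part (b) covers the rule $h_t=\mathrm{std}(\tilde x^1_t,\dots,\tilde x^n_t)\,n^{-1/5}$ used by Rossi and Vila. Both statements apply when $y_t=x_t$, in which case the optimal filter makes no error. The bandwidth should therefore respond to the discrepancy between the real and simulated observations.

## 4. The Zooming Convolution Filter (Z-CF)

From now on $K^x$ and $K^y$ are the uniform densities on the unit balls. Then (3) is the average of the uniform laws on $\mathbb B(\tilde x^i_t,h_t)$ over the *retained* particles, those with $|\tilde y^i_t-y_t|\le h_t$. This description also makes sense when $h_t=0$.

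### 4.1. Z-CF algorithm

Choose $n$ and a factor $M\ge2$.

– For $t=0$: choose $\hat x_0$ and $h_0\ge0$, and let $\pi^n_0$ be uniform on $\mathbb B(\hat x_0,h_0)$.

– For $t\ge1$:

(i) resampling step: draw $\bar x^1_{t-1},\dots,\bar x^n_{t-1}$ independently from $\pi^n_{t-1}$;

(ii) evolving step: simulate $(\tilde x^i_t,\tilde y^i_t)$ from $\bar x^i_{t-1}$;

(iii) zooming step: with $r_t=\min_i|\tilde y^i_t-y_t|$, set

$$h_t=\begin{cases}h_{t-1}/2&\text{if }r_t\le h_{t-1}/2,\\ Mr_t&\text{otherwise (a }\textit{zoom-out}\text{)};\end{cases}$$

(iv) estimation step: define $\pi^n_t$ by (3).

At least one particle is always retained.

### 4.2. Stability properties of the Z-CF filter

Let $e_t$ be the largest distance from $x_t$ to a point of the support of $\pi^n_t$. In particular, $e_t$ bounds the error of the mean of $\pi^n_t$.

**THEOREM 4.1 (no divergence).** *Assume (H1) and (H2). There are $M_0$ and $C$, depending only on $L$ and $\ell$, with the following property. Let*

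$$M\ge M_0,\qquad n\ge p\,M^{Cd},$$

*and put $C_M=\exp(C\log^2M)$ and $\rho=1-1/C_M$. For every deterministic sequence $(x_t,y_t)$, the Z-CF fed with $(y_t)$ satisfies*

$$\|e_t\|_p\le C_M\Big(\rho^te_0+\sum_{s=1}^t\rho^{t-s}w_s+n^{1/p}\sigma_p\Big),\qquad t\ge0.\tag{4}$$

*In particular, for data generated by (1),*

$$\sup_t\|e_t\|_p\le C_M\|e_0\|_p+2C_M^2\,n^{1/p}\sigma_p .\tag{5}$$

With $M=\log\log n$ the conditions hold for all large $n$, so no constant of the system enters the algorithm. Without noise the error decays exponentially. Since (4) holds for all sequences, the real noises need not have the laws used by the simulator.

To state the converse, consider a possibly randomized estimator which can be started at any time $s$ from any guess $\hat x_s$, and computes $\hat x_t$ from $y_{s+1:t}$. It may use full knowledge of the skeleton. Call it a *robust observer* if, for some $C$ and $\rho<1$ and for all sequences,

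$$\mathbb E|\hat x_t-x_t|\le C\rho^{t-s}|\hat x_s-x_s|+C\sum_{j=s+1}^t\rho^{t-j}w_j .$$

**THEOREM 4.2 (universality).** *For a Lipschitz skeleton the following are equivalent:*

*(i) it is detectable, for some $L$ and $\ell$;*

*(ii) it has a robust observer;*

*(iii) for some $M$ and $n$, the mean of the Z-CF which simulates the skeleton, started with bandwidth $0$, is a robust observer.*

The implication (ii)⇒(i) is the known argument of (Sontag & Wang, 1997). Robust observers for detectable systems are also known, through global minimization over past trajectories (Knüfer & Müller, 2023). The new point is (iii): one recursive procedure, with a fixed number of simulations per step, serves whenever any observer does.

The number of simulations cannot be made subexponential in $d$. A *filter with budget $n$* is any randomized procedure which knows the maps $F_t$, receives the observations, and by time $t$ has evaluated the observation maps at no more than $nt$ adaptively chosen points. Its memory and other computations are unrestricted.

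**THEOREM 4.3 (number of simulations).** *Let $a\ge16$, $q=2d+1$ and $1\le n\le(a/8)^d/30$. For every filter with budget $n$ there is a noise-free system with $F_t(x)=ax$ and $|x_0|\le1$, satisfying (H1) and (H2) with $\ell=1$ and $L=3a^2$, such that almost surely*

$$|\hat x_t-x_t|\ge a^{\lfloor t/2\rfloor}\quad\text{for all large }t.$$

### 4.3. Comments

Fix $\ell$ and a sufficiently large $L$, and leave $q$ free. By Theorems 4.1 and 4.3, the least budget that tracks all noise-free systems with these constants is $e^{\Theta(d)}$.

The difficulty in Theorem 4.1 comes from partial observation. The discrepancy $r_t$ can be far smaller than the state error, so a zoom-out may miss the true state and merely add error. The proof shows that the error decreases from one such unsuccessful zoom-out to the next. A successful zoom-out is followed, with high probability, by a long run of halvings.

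The Z-CF locates the state, but is not claimed to approximate $\pi_t$. We turn to this next.

## 5. The Guided Convolution Filter (G-CF)

Rossi and Vila suggest limiting the memory of the filter, and regard this as justified only under mixing. For an unstable signal one must also know where to restart. The Z-CF supplies the location.

### 5.1. G-CF algorithm

Choose $n$ and $h\in(0,1]$, and put $m=\lceil\log^2n\rceil$ and $H=\log^3n$.

(i) Run a Z-CF with $n$ particles, $M=\log\log n$, $\hat x_0=0$ and $h_0=1$.

(ii) At each time $s=0,m,2m,\dots$ start an R-CF with $n$ particles and fixed bandwidth $h$, and run it for $2m$ steps. For $s=0$ its initial law is $\pi_0$. For $s>0$ its initial law is uniform on $\mathbb B(\tilde x^1_s,H)$, where $\tilde x^1_s$ is the first particle of the Z-CF.

(iii) At time $t$, let $\hat\pi_t$ be the estimate of the oldest R-CF running. If one of its denominators has vanished, use the Z-CF estimate instead.

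This takes at most $3n$ simulations per step.

### 5.2. Convergence properties of the G-CF filter

We add three assumptions.

**(H3)** $\sigma_p\le\sigma p$ and $\|x_0\|_p\le\sigma p$ for all $p\ge1$.

**(H4)** The transition kernel $Q_t$ of the state has a density $k_t(x,x')\le\bar k$. For every $R$, this density is bounded away from zero on $\{|x'-F_t(x)|\le R\}$, uniformly in $t$ and $x$.

**(H5)** The law of $y_t$ given $x_{t-1}$ has a density.

The conditioning in (H5) is on the previous state, so $y_t$ may be a deterministic function of $x_t$. In that case $\pi_t$ is singular, and no density can approach it in total variation. We therefore measure the error after applying a Markov kernel $S$, chosen from the following table.

| $S$ | Meaning of $\pi_tS$ | $D$ |
|---|---|---|
| identity | the optimal filter | $d+q$ |
| $Q_{t+1}$ | the law of $x_{t+1}$ given $y_{1:t}$ | $q$ |
| convolution with $N(0,I)$ | the blurred filter, which measures weak convergence | $q$ |

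Let $U\sim K^x$ and $U'\sim K^y$ be independent. Given $x_{t-1}=x$, draw $z\sim S(x_t,\cdot)$ and $z'\sim S(x_t+hU,\cdot)$. The bias of a single kernel step is

$$b_t(h,S)=\sup_x\big\|\mathrm{Law}(y_t+hU',z')-\mathrm{Law}(y_t,z)\big\|,\qquad \beta(h)=\sup_tb_t(h,Q_{t+1}).$$

**THEOREM 5.1 (time-uniform rate of convergence).** *Assume (H1)–(H5), and let $\kappa=2+\frac32(3d+q)$. There are $C$ and $n_1$, depending only on $d,q,L,\ell,\sigma$ and the bounds in (H4), such that for all $n\ge n_1$, all $h\in(0,1]$, all $t\ge1$ and each of the three kernels $S$,*

$$\mathbb E\|\hat\pi_tS-\pi_tS\|\le C(\log n)^{\kappa}\Big[\beta(h)+b_t(h,S)+\frac1{\sqrt{nh^{D}}}\Big].$$

The expectation is over the observations and the simulations.

### 5.3. Comments

Suppose that the densities of $(x_t,y_t)$ given $x_{t-1}=x$ are bounded in the Sobolev space $W^{2,1}$, uniformly in $t$ and $x$. By Taylor's formula both bias terms are $O(h^2)$, and

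$$\sup_t\mathbb E\|\hat\pi_t-\pi_t\|\le C(\log n)^\kappa\big[h^2+1/\sqrt{nh^{d+q}}\big].$$

This is the rate of Theorem 5.2 of Rossi and Vila for positive kernels, with $2^t-1$ replaced by a power of $\log n$.

Theorem 5.1 needs a nondegenerate state noise, whereas Theorem 4.1 does not. Neither needs ergodicity of the signal. No attempt was made to optimize $\kappa$.

## 6. Case studies

**Case 1: detectable skeletons.** Suppose that for some matrix $J$ the maps $F_t-J\,G_t\circ F_t$ are uniform contractions in some norm. Writing $x_t=(F_t-JG_t\circ F_t)(x_{t-1})+Jy_t$ and iterating gives (2). This includes every time-invariant linear system that is detectable in Kalman's sense. By (H1), arbitrary bounded Borel terms may be added to both equations, so the observations may for instance be quantized.

Condition (2) also holds, with $\ell=d$, for every autoregression $u_t=\phi_t(u_{t-1},\dots,u_{t-d})$ with uniformly Lipschitz $\phi_t$ and output $u_t$.

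**Case 2: small or null observation noise.** Let

$$x_t=F_t(x_{t-1})+\varepsilon_t,\qquad y_t=\Gamma x_t+\eta_t,\qquad\varepsilon_t\sim N(0,I).$$

Assume that $\Gamma$ has a right inverse $\Gamma^+$, that the $F_t$ have uniformly bounded first and second derivatives, and that (H2) and (H3) hold. Then (H4) and (H5) hold.

Put $u=\Gamma^+U'$ and $\xi=x_t+hu$, so that $y_t+hU'=\Gamma\xi+\eta_t$. Take $S=Q_{t+1}$ and let $\varphi$ be the Gaussian density. Given $(U,U')$, the pair $(\xi,z')$ has density

$$\varphi\big(\xi-F_t(x)-hu\big)\,\varphi\big(z'-F_{t+1}(\xi+h(U-u))\big).$$

Its second derivative in $h$ is bounded in $L_1$, and its first derivative at $0$ is odd in $(U,U')$. Hence $\beta(h)=O(h^2)$. The same computation applies to the Gaussian blur. With $h=n^{-1/(q+4)}$ we obtain, for these two kernels,

$$\sup_t\mathbb E\|\hat\pi_tS-\pi_tS\|\le C(\log n)^\kappa\,n^{-2/(q+4)}.$$

The same $C$ serves for all observation noises satisfying (H3), including $\eta_t=0$.

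**Case 3: the benchmark of Rossi and Vila with null noise.** Let

$$x_t=\tfrac12x_{t-1}+\frac{25x_{t-1}}{1+x_{t-1}^2}+8\cos(1.2t)+\varepsilon_t,$$

with Gaussian $x_0$ and i.i.d. nondegenerate Gaussian $\varepsilon_t$, and let $x_t^2/20$ be observed exactly. Use the equivalent observation $y_t=|x_t|$. The skeleton $F(x)=x/2$, $G(x)=|x|$ satisfies (2).

The drift is Lipschitz, and the density of $(y_t,z)$ has uniformly bounded variation in $y$. The biases are therefore $O(h)$ for the last two kernels $S$. Taking $h=n^{-1/3}$ gives the time-uniform rate $n^{-1/3}$, up to logarithms.

## 7. Conclusion

For Lipschitz skeletons, the ability to simulate is enough for robust tracking whenever robust tracking is possible at all. A feedback rule on the bandwidth of the convolution filter achieves it. Under (H3)–(H5), it also leads to a likelihood-free approximation of the optimal filter that is uniform in time and allows null observation noise. The results are theoretical, and the constants in the proofs are too large to guide a practical choice of $M$ and $n$. We do not know whether a single population of particles, without restarts, can attain the rate of Theorem 5.1.

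## Appendix

## A. Elements of detectability and kernel estimation theory

**LEMMA A.1.** *Under (H1) and (H2) there are $A$ and $\lambda\in[3/4,1)$, depending only on $L$ and $\ell$, with the following property. Any two sequences $(x_j,y_j)$ and $(x'_j,y_j)$ with the same observations, and with residuals $w_j$ and $w'_j$, satisfy*

$$|x_t-x'_t|\le A\lambda^{t-s}|x_s-x'_s|+A\sum_{j=s+1}^t\lambda^{t-j}(w_j+w'_j).$$

*Proof.* On a window of length $\ell$, compare each sequence with the skeleton solution having the same initial state. By the Lipschitz property, their states and outputs differ by at most a constant times the sum of the residuals. Hence (2) gives

$$|x_{s+\ell}-x'_{s+\ell}|\le\tfrac12|x_s-x'_s|+C\sum_{j=s+1}^{s+\ell}(w_j+w'_j).$$

Iterate over complete windows, use the Lipschitz property on the last incomplete one, and take $\lambda=\max(2^{-1/\ell},3/4)$. ∎

Let $W_t$ be the largest simulated residual at time $t$:

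$$W_t=\max_i\big(|\tilde x^i_t-F_t(\bar x^i_{t-1})|+|\tilde y^i_t-G_t(\tilde x^i_t)|\big).$$

Under (H1), $\|W_t\|_p\le n^{1/p}\sigma_p$.

**LEMMA A.2 (lineages).** *Run (3) with uniform kernels and any bandwidths, and suppose that no denominator has vanished up to time $t\ge1$. Every point $\bar x_t$ of the support of $\pi^n_t$ ends a sequence $\bar x_0,\dots,\bar x_t$ such that $\bar x_0$ is one of the initial draws and $(\bar x_s,y_s)$ has residuals at most $W_s+(L+2)h_s$.*

*Proof.* Follow the ancestors. Each $\bar x_s$ is within $h_s$ of a retained particle $\tilde x^i_s$. That particle was simulated from $\bar x_{s-1}=\bar x^i_{s-1}$ and satisfies $|\tilde y^i_s-y_s|\le h_s$. ∎

**LEMMA A.3.** *Let $\psi_1,\dots,\psi_n$ be i.i.d. random probability densities, bounded by $b$, with mean $\bar\psi$. For every Borel set $\mathcal B$,*

$$\mathbb E\Big\|\frac1n\sum_i\psi_i-\bar\psi\Big\|\le\sqrt{b\,\mathrm{vol}(\mathcal B)/n}+2\int_{\mathcal B^c}\bar\psi .$$

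*Proof.* This is the usual argument of $L_1$ density estimation (Devroye, 1987). The pointwise variance is at most $b\bar\psi/n$. Apply the Cauchy–Schwarz inequality on $\mathcal B$ and the triangle inequality outside it. ∎

We also use Chernoff's inequality: a binomial variable with parameters $(n,\mu)$ is less than $n\mu/2$ with probability at most $e^{-n\mu/8}$.

## B. Proofs

### B.1. Proof of Theorem 3.1 (divergence)

Let $U^i_t$ and $\varepsilon^i_t$ be the variables used to create $\tilde x^i_t$. Let $\mathcal F_t$ be generated by all real and simulated variables up to time $t$.

(a) Put $\xi_t=|\varepsilon_t|+\max_i(a\bar h|U^i_t|+|\varepsilon^i_t|)$. Then $\Delta_t\ge a\Delta_{t-1}-\xi_t$. Hence, for $t\ge s$,

$$a^{s-t}\Delta_t\ge\Delta_s-\Xi_s,\qquad\Xi_s=\sum_{j\ge1}a^{-j}\xi_{s+j}.$$

The $\xi_t$ are i.i.d. with a logarithmic moment, so $\Xi_s$ is finite. It is independent of $\mathcal F_s$, and its law does not depend on $s$. Choose $R$ with $P(\Xi_s<R)\ge1/2$.

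Given $\mathcal F_{s-1}$ and the particles $\tilde x^i_s$, the state $x_s$ is Gaussian with variance one. The points within $R$ of a particle form a set of length at most $2nR$. So $\Delta_s>R$ with conditional probability at least $c_0=P(|\varepsilon_1|>nR)>0$.

The event $\{\liminf_t a^{-t}\Delta_t>0\}$ thus has probability at least $c_0/2$ given $\mathcal F_{s-1}$, for every $s$. By Lévy's zero-one law it is almost sure.

(b) Put $Z_t=\max_i|\varepsilon^i_t|$. The events

$$Z_t+c(1+Z_t)\max_i(U^i_{t+1})_+\le2^{t+1},\qquad t\ge1,$$

are independent and have positive probabilities. Their complements have summable probabilities. So they all occur with positive probability, and then by induction $\tilde x^i_t=\varepsilon^i_t\le2^{t+1}$ for all $i$ and $t$.

Independently, with positive probability, $x_1\ge12$ and $\varepsilon_t\ge-2^{t+1}$ for all $t\ge2$. By induction this gives $x_t\ge6\cdot2^t$. ∎

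### B.2. Proof of Theorem 4.1 (no divergence)

Constants depend only on $L$ and $\ell$ unless stated otherwise.

**Step 1: a bound on the error.** Put $\omega_t=w_t+W_t$ and

$$V_0=e_0,\qquad V_t=\lambda V_{t-1}+h_t+\omega_t .$$

Note that $h_t\le V_t$. Lemmas A.1 and A.2 give $e_t\le A(L+2)V_t$. Using also the Lipschitz property, there is $B\ge1$ such that

$$e_t\le BV_t,\qquad \max\big(r_t,\ \max_i|\tilde x^i_t-x_t|\big)\le B(V_{t-1}+\omega_t).$$

In particular,

$$V_t\le2MB\,(V_{t-1}+\omega_t).\tag{6}$$

Put $\alpha=(1+\lambda)/2\ge7/8$ and $\theta=\sqrt\alpha$. Let $N$ be the least integer with $273B^2M\theta^N\le1/4$, so that $N\le C\log M$.

Consider a block of times $s<t\le s+N$. Call it *calm* if $\omega_t\le\delta V_s$ throughout, where $\delta=(1-\lambda)4^{-N}/(8L)$. We show that on a calm block $V_{s+N}\le V_s/4$, outside an event of small probability. This follows from (6) if $V_s=0$, so assume $V_s>0$.

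In the block, $V_{t-1}\ge2^{-N}V_s$. On a calm block we therefore have $\omega_t\le\frac{1-\lambda}2V_{t-1}$, and

$$V_t\le\alpha V_{t-1}+h_t,\qquad \max\big(r_t,\ \max_i|\tilde x^i_t-x_t|\big)\le2BV_{t-1}.\tag{7}$$

Suppose that $t,\dots,t+j-1$ lie in the block and that none of these times, except possibly $t$, is a zoom-out. Then

$$V_{t+j-1}\le\alpha^jV_{t-1}+h_t\sum_{i<j}\alpha^{j-1-i}2^{-i}\le\alpha^j(V_{t-1}+3h_t).\tag{8}$$

Call a zoom-out at time $t$ *wide* if $h_t\ge4BV_{t-1}$, and *narrow* otherwise.

**Step 2: contraction between narrow zoom-outs.** Let $t$ and $t'=t+j$ be consecutive zoom-outs in a calm block, both narrow. By (8), $V_{t'-1}\le13BV_{t-1}$. Since $t'$ is a narrow zoom-out,

$$2^{-j}h_t=\frac{h_{t'-1}}2<r_{t'}=\frac{h_{t'}}M<\frac{4BV_{t'-1}}M\le\frac{52B^2}MV_{t-1}.$$

Inserting this in (8) gives

$$V_{t'-1}\le\alpha^j\big(1+\min(12B,\ 156B^22^j/M)\big)V_{t-1}.$$

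Choose $j_0$ with $13B\theta^{j_0}\le1$. Then choose $M_0\ge2$ with $1+156B^22^{j_0}/M_0\le1/\theta$. Treating $j\ge j_0$ and $j<j_0$ separately, we obtain for $M\ge M_0$

$$V_{t'-1}\le\theta^jV_{t-1}.\tag{9}$$

**Step 3: a wide zoom-out is the last one of the block.** Put $\zeta=1/(8L^2)$, and

$$\mu_t=\pi^n_t\big(\mathbb B(x_t,\zeta h_t)\big),\qquad \mu=(\zeta^d/2)^N.$$

Let $J_t$ be the number of draws $\bar x^i_t$ that fall in $\mathbb B(x_t,\zeta h_t)$. Given the past, it is binomial with parameters $(n,\mu_t)$. Let $\mathcal A_s$ be the event that $\mu_t\ge\mu$ and $J_t<n\mu_t/2$ for some $s<t<s+N$. Given everything up to time $s$, its probability is at most $Ne^{-n\mu/8}$.

Suppose that the block is calm, that $\mathcal A_s$ does not occur, and that $t_0$ is a wide zoom-out. By (7), every $\tilde x^i_{t_0}$ is within $h_{t_0}/2$ of $x_{t_0}$. Hence $\mu_{t_0}=\zeta^d$.

The bandwidth never falls by more than half in one step. For $t_0\le t<s+N$ this gives $h_t\ge4^{-N}V_s$, and so $\omega_{t+1}\le h_t/(8L)$. Each of the $J_t$ draws then satisfies

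$$|\tilde x^i_{t+1}-x_{t+1}|\le L\zeta h_t+\omega_{t+1}\le\frac{h_t}{4L},\qquad|\tilde y^i_{t+1}-y_{t+1}|\le\frac{h_t}4+\omega_{t+1}\le\frac{h_t}2 .$$

If $\mu_t\ge\mu$, then $J_t\ge n\mu_t/2>0$, so $t+1$ is not a zoom-out. These $J_t$ particles are retained, and they lie within $h_{t+1}/2$ of $x_{t+1}$. Therefore

$$\mu_{t+1}\ge\zeta^dJ_t/n\ge(\zeta^d/2)\,\mu_t .$$

By induction, $\mu_t\ge\mu$ up to the end of the block, and no zoom-out follows $t_0$ in the block.

**Step 4: conclusion.** Cut a calm block just before each zoom-out, and suppose that $\mathcal A_s$ does not occur. Over a piece of length $j$ between two narrow zoom-outs, $V$ is multiplied by at most $\theta^j$, by (9). There are at most three other pieces, and (8) bounds their factors:

- an initial piece that does not start with a zoom-out has factor at most $3\alpha^j$, since $h_{s+1}\le V_s/2$;
- the piece starting at the last narrow zoom-out has factor at most $13B\alpha^j$;
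- the piece starting at the wide zoom-out has factor at most $7MB\alpha^j$, since $h_t\le2MBV_{t-1}$.

Thus $V_{s+N}\le273B^2M\theta^NV_s\le V_s/4$.

On any block, (6) gives $V_t\le P_M(V_s+\sum_{s<j\le t}\omega_j)$, where $P_M=(2MB)^N$. If the block is not calm, then $V_s\le\delta^{-1}\sum_{s<j\le s+N}\omega_j$. So in all cases

$$V_{s+N}\le\big(\tfrac14+P_M1_{\mathcal A_s}\big)V_s+P_M(1+\delta^{-1})\sum_{j=s+1}^{s+N}\omega_j .$$

We have $1/\mu\le M^{Cd}$. After enlarging $C$, the condition $n\ge pM^{Cd}$ implies $P_M(Ne^{-n\mu/8})^{1/p}\le1/4$. Hence

$$\|V_{s+N}\|_p\le\tfrac12\|V_s\|_p+P_M(1+\delta^{-1})\sum_{j=s+1}^{s+N}\big(w_j+n^{1/p}\sigma_p\big).$$

Iterate over complete blocks and use (6) on the last incomplete one. The quantities $P_M$, $\delta^{-1}$ and $(1-2^{-1/N})^{-1}$ are at most $\exp(C\log^2M)$, so (4) follows after enlarging $C$.

For (5), condition on the real system, apply Minkowski's inequality, and use $\|w_s\|_p\le\sigma_p$. ∎

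### B.3. Proof of Theorem 4.2 (universality)

Theorem 4.1 with $p=1$ and $\sigma_1=0$, applied from time $s$, gives (i)⇒(iii). The implication (iii)⇒(ii) is immediate.

Assume (ii), and take two skeleton solutions $(x,y)$ and $(x',y')$. Run the observer from $\hat x_s=x_s$ on the data $y$. The sequence $(x,y)$ has zero residuals, so $\hat x_t=x_t$ almost surely. The sequence $(x',y)$ has residuals $|y_j-y'_j|$. Hence

$$|x_t-x'_t|\le C\rho^{t-s}|x_s-x'_s|+C\sum_{j=s+1}^t|y_j-y'_j|.$$

Choose $\ell$ with $C\rho^\ell\le1/2$. ∎

### B.4. Proof of Theorem 4.3 (number of simulations)

We reduce filtering to guessing a word from the lengths of its common prefixes with chosen words. This game is familiar in black-box optimization (Droste & al., 2006).

**The systems.** By comparison of volumes, there are $N\ge(a/8)^d$ points $c_1,\dots,c_N$ in $\mathbb B(0,1/2)$ with mutual distances greater than $4/a$.

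Let $\mathcal T$ be the metric tree of words over $\{1,\dots,N\}$, in which the edge leading to a word of length $k$ has length $a^{-k}$. Complete it by the infinite words. Define $\Psi:\mathcal T\to\mathbb R^d$ by

$$\Psi(i_1i_2\dots)=\sum_ja^{1-j}c_{i_j}$$

on words, and affinely on edges. It is $a/2$-Lipschitz.

For a word $v$ of length $k\ge1$ put

$$\chi_v(x)=\min\big(1,(2-a^k|x-\Psi(v)|)_+\big).$$

The balls $\mathbb B(\Psi(v),2a^{-k})$ of sibling words are disjoint. Those of the children of $v$ lie in $\mathbb B(\Psi(v),a^{-k})$, which also contains the image of the whole subtree of $v$. So the words with $\chi_v(x)>0$ form a path from the root, and $\chi_v(x)=1$ for all of them except possibly the last.

Let $P(x)\in\mathcal T$ be the point reached by travelling the fraction $\chi_v(x)$ of each edge of this path. The distance from $P(x)$ to $P(x')$ is $\sum_va^{-|v|}|\chi_v(x)-\chi_v(x')|$. The functions $\chi_v$ vary on disjoint annuli, so $P$ is 1-Lipschitz.

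For an automorphism $\tau$ of the rooted tree, put

$$G(x)=\big(x-\Psi P(x),\ \Psi\tau P(x),\ \mathrm{depth}\,P(x)\big),\qquad G_t(x)=a^tG(a^{-t}x),$$

where depth is the distance to the root. This map is $(a+2)$-Lipschitz.

Let $u,u'\in\mathcal T$ have equal depth, and let their paths first differ at the $k$-th edge. If they lie at fraction $r$ of these edges, then $|\Psi u-\Psi u'|$ is between $4ra^{-k}$ and $ra^{1-k}$. If they lie deeper, it is between $2a^{-k}$ and $(a+2)a^{-k}$. The same bounds hold for $\tau u,\tau u'$. Hence $|\Psi u-\Psi u'|\le a|\Psi\tau u-\Psi\tau u'|$.

For unequal depths, move the deeper point up to the depth of the other. This gives

$$|\Psi u-\Psi u'|\le a|\Psi\tau u-\Psi\tau u'|+a^2|\mathrm{depth}\,u-\mathrm{depth}\,u'|.$$

Therefore $|x-x'|\le3a^2|G(x)-G(x')|$, and (2) holds with $\ell=1$.

**The game.** Choose $\tau$ by permuting the children of every vertex uniformly and independently. Independently, choose a uniform infinite word $v^*$ and let $x_0=\Psi(v^*)$. Then $P(x_0)=v^*$, so the observations reveal only $\tau v^*$. This word is uniform and independent of $v^*$.

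The value $G(x)$ is determined by $\tau v$, where $v$ is any infinite word passing through $P(x)$. We may therefore let the filter query infinite words. Given the earlier answers, $\tau v$ is uniform among the words whose common prefixes with the known images have the same lengths as those of $v$ with their preimages. This law depends on $v^*$ only through those lengths.

The filter can thus be simulated by a randomized player who is told only the length of the common prefix of each query with $v^*$. Fix the player's randomness.

Count the estimate $a^{-t}\hat x_t$ as one more query, making $T=nt+1$ queries, and put $k=\lceil t/2\rceil$. If $|\hat x_t-x_t|<a^{t-k}$, this last query shares its first $k$ letters with $v^*$.

Consider the running maximum of the answers, capped at $k$. Until it reaches $k$, this sequence determines all queries and answers. Indeed, when it increases it is the answer, and otherwise the answer can be read from the prefix of $v^*$ already found. When it reaches $k$, it determines the first $k$ letters of $v^*$. There are at most $\binom{T+k}k$ such sequences. Since $T/k\le2n+1$ and $N\ge30n$,

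$$P\big(|\hat x_t-x_t|<a^{t-k}\big)\le\binom{T+k}kN^{-k}\le\Big(\frac{4en}N\Big)^k\le2^{-k}.$$

The Borel–Cantelli lemma gives the conclusion for the random system. Fubini's theorem gives it for some fixed $\tau$ and $v^*$. ∎

### B.5. Proof of Theorem 5.1 (time-uniform rate)

Throughout, $n$ is large. By (H3), a residual exceeds $H$ with conditional probability at most $e^{-cH}$, and the same holds for $|x_0|$.

By (H5), the law of $(x_t,y_t)$ given $x_{t-1}=0$ can be disintegrated with respect to $dy$. Since $k_t>0$, dividing by $k_t(0,\cdot)$ gives $\sigma$-finite measures $\Lambda^y_t$ such that, for every $x$, the law of $(x_t,y_t)$ given $x_{t-1}=x$ is

$$R^y_t(x,dx')\,dy,\qquad R^y_t(x,dx')=k_t(x,x')\,\Lambda^y_t(dx').\tag{10}$$

In the next two lemmas, time is counted from the start of an R-CF. The system itself is started from a law $\nu$, which is either $\pi_0$ or uniform on a ball of radius $H$. We write $\mathbb E^\nu$ for the expectation, $\pi^\nu_j$ for the optimal filter, and $\pi^x_j$ for the optimal filter started from the point $x$.

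**LEMMA B.1 (finite horizon).** *For the R-CF started from $\nu$, and for $j\le2m$,*

$$\mathbb E^\nu\|\pi^n_jS-\pi^\nu_jS\|\le CmH^{(d+q)/2}\big[\beta(h)+b_j(h,S)+(nh^D)^{-1/2}\big].$$

*The error is counted as $2$ if a denominator has vanished.*

*Proof.* Let

$$p^n_i(x,y)=\frac1n\sum_lK^x_h(x-\tilde x^l_i)K^y_h(y-\tilde y^l_i),$$

with marginal $p^n_i(y)$. For fixed $y_{1:j}$, define

$$\gamma_j=\nu R_1^{y_1}\cdots R_j^{y_j},\qquad\gamma^n_j=\pi^n_j\prod_{i\le j}p^n_i(y_i),$$

with $\gamma^n_j=0$ once a denominator has vanished. The density of $y_{1:j}$ is $\gamma_j(1)$, and

$$\gamma_j(1)\,\|\pi^n_jS-\pi^\nu_jS\|\le2\|(\gamma^n_j-\gamma_j)S\| .$$

Put $\mathcal E^y_i(dx)=p^n_i(x,y)\,dx-\pi^n_{i-1}R^y_i(dx)$. Then

$$\gamma^n_j-\gamma_j=\sum_{i=1}^j\gamma^n_{i-1}(1)\,\mathcal E^{y_i}_iR^{y_{i+1}}_{i+1}\cdots R^{y_j}_j .$$

For a signed measure $\mathcal E$ and $i<j$,

$$\int\|\mathcal ER^{y_{i+1}}_{i+1}\cdots R^{y_j}_jS\|\,dy_{i+1:j}\le\|\mathcal EQ_{i+1}\|,$$

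because the left side is the norm of the image of $\mathcal EQ_{i+1}$ under a Markov kernel.

Moreover, integrating against $\gamma^n_{i-1}(1)\,dy_{1:i-1}$ amounts to running the filter with each $y_l$ drawn from its own density $p^n_l(y)$. Write $\hat{\mathbb E}$ for the expectation in this experiment, in which no denominator vanishes. Put $S_i=Q_{i+1}$ for $i<j$, and $S_j=S$. We obtain

$$\mathbb E^\nu\|\pi^n_jS-\pi^\nu_jS\|\le2\sum_{i=1}^j\hat{\mathbb E}\int\|\mathcal E^y_iS_i\|\,dy .\tag{11}$$

Given $\pi^n_{i-1}$, the function $(z,y)\mapsto(p^n_i(\cdot,y)S_i)(z)$ is an average of $n$ i.i.d. probability densities. They are bounded by $Ch^{-q}$ for $i<j$ and by $Ch^{-D}$ for $i=j$. Their mean $\bar\psi$ is within $b_i(h,S_i)$ of the measure $\pi^n_{i-1}R^y_iS_i(dz)\,dy$.

Under $\hat{\mathbb E}$, the simulated residuals keep their conditional tail bounds. So, outside an event of probability $1/n$, all earlier $W_l$ are at most $H$ and all initial draws lie in a ball of radius $H$. By Lemmas A.1 and A.2, the support of $\pi^n_{i-1}$ then has diameter at most $CH$ when $i\ge2$. For $i=1$, the law $\nu$ gives mass at least $1-1/n$ to a ball of radius $H$.

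By (H1) and (H3), $\bar\psi$ therefore gives mass at least $1-2/n$ to a set of volume $CH^{d+q}$. By Lemma A.3, the $i$-th term of (11) is at most

$$b_i(h,S_i)+CH^{(d+q)/2}(nh^D)^{-1/2}+C/n .$$

Summing over $i$ proves the lemma. ∎

The next proof uses two conditionally independent paths, in the spirit of (Kleptsyna & Veretennikov, 2008) and (Douc & al., 2010). It does not need a likelihood.

**LEMMA B.2 (forgetting).** *If $\nu$ is uniform on a ball of radius $H$ and $j\ge m$, then $\mathbb E^\nu\|\pi^{x_0}_j-\pi^\nu_j\|\le1/n$.*

*Proof.* Let $x'_{0:j}$ be a conditionally independent copy of $x_{0:j}$ given $y=y_{1:j}$. For a suitable measurable $\phi$ with $|\phi|\le1$, the quantity to be bounded equals

$$\mathbb E^\nu\big[\phi(x_0,x_j,y)-\phi(x_0,x'_j,y)\big].\tag{12}$$

Take independent fair signs $\xi_0,\dots,\xi_j$. Let $(u_i,u'_i)$ be $(x_i,x'_i)$ if $\xi_i=1$, and $(x'_i,x_i)$ otherwise.

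By (10), the conditional law of the two paths has density proportional to $\prod_ik_i(x_{i-1},x_i)k_i(x'_{i-1},x'_i)$ with respect to $\nu^{\otimes2}\otimes\bigotimes_i(\Lambda^{y_i}_i)^{\otimes2}$. This reference measure is invariant under each exchange of $x_i$ and $x'_i$. Hence, given $(u,u',y)$, the variables $\xi_0,\xi_0\xi_1,\dots,\xi_{j-1}\xi_j$ are independent. The mean of $\xi_{i-1}\xi_i$ is

$$\vartheta_i=\frac{a_i-a'_i}{a_i+a'_i},\qquad a_i=k_i(u_{i-1},u_i)k_i(u'_{i-1},u'_i),\quad a'_i=k_i(u_{i-1},u'_i)k_i(u'_{i-1},u_i).$$

The integrand in (12) equals $\xi_j[\phi(x_0,u_j,y)-\phi(x_0,u'_j,y)]$. Conditioning on $(u,u',y,\xi_0)$ bounds (12) by $2\,\mathbb E^\nu\prod_i|\vartheta_i|$.

Each of $(x,y)$ and $(x',y)$ has the law of the system. By (H3), their residuals have bounded conditional exponential moments. So $\sum_{i\le j}(w_i+w'_i)\le Cj$ outside an event of probability $2e^{-j}$. Since $H\lambda^{j/2}\le1$, Lemma A.1 then gives

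$$\sum_{j/2<i\le j}\big(|x_{i-1}-x'_{i-1}|+w_i+w'_i\big)\le C'j .$$

At least $j/4$ of these terms are at most $4C'$. For each such $i$, the four values of $k_i$ in $a_i$ and $a'_i$ are bounded above and below by (H4), with $R=4C'L$. Thus $|\vartheta_i|\le1-c$.

So (12) is at most $4e^{-j}+2(1-c)^{j/4}$. This is less than $1/n$, because $j\ge\log^2n$. ∎

**End of the proof.** For $t\le2m$, Lemma B.1 with $\nu=\pi_0$ gives the result. Otherwise, the R-CF in use was started at a time $s\ge m$ with $m<t-s\le2m$. Its initial law is $\nu_X$, the uniform law on $\mathbb B(X,H)$, where $X=\tilde x^1_s$.

Let $\mathcal D(x,X)$ be the expected distance between this R-CF and the optimal filter started from $x$ at time $s$, both followed by $S$, given $X$ and $x_s=x$. As before, the distance is counted as $2$ if a denominator has vanished. By the Markov property, $\pi_t$ is the conditional mean, given $y_{1:t}$, of the optimal filter started from $x_s$. Jensen's inequality therefore gives

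$$\mathbb E\|\hat\pi_tS-\pi_tS\|\le\mathbb E\,\mathcal D(x_s,X).$$

The point $X$ depends only on $y_{1:s-1}$ and on simulation variables. Given $X$, the state $x_s$ thus has a density bounded by $\bar k$. Hence

$$\mathbb E\,\mathcal D(x_s,X)\le CH^d\sup_X\int\mathcal D(x,X)\,\nu_X(dx)+2P(|x_s-X|>H).$$

The integral is at most the sum of the bounds in Lemmas B.1 and B.2.

For the last term, apply (5) with $p=\log n$ and $M=\log\log n$. The conditions of Theorem 4.1 hold for large $n$. Also $n^{1/p}=e$ and $C_M^2=o(\log n)$. Since $|x_s-X|\le Le_{s-1}+w_s+W_s$, we get $\|x_s-X\|_p\le\log^2n$. By Markov's inequality,

$$P(|x_s-X|>H)\le(\log n)^{-\log n}\le1/n .$$

Finally, $1/n\le(nh^D)^{-1/2}$ and $mH^{d+(d+q)/2}\le C(\log n)^\kappa$. ∎

## References

Brockett, R.W. and Liberzon, D. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 1279–1289, 2000.

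Del Moral, P. and Gerber, M. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.

Del Moral, P. and Guionnet, A. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 155–194, 2001.

Del Moral, P., Jacod, J. and Protter, P. The Monte-Carlo method for filtering with discrete-time observations. *Probab. Theory Relat. Fields*, 120, 346–368, 2001.

Devroye, L. *A Course in Density Estimation.* Birkhäuser, Boston, 1987.

Douc, R., Gassiat, E., Landelle, B. and Moulines, E. Forgetting of the initial distribution for nonergodic hidden Markov chains. *Ann. Appl. Probab.*, 20, 1638–1662, 2010.

Droste, S., Jansen, T. and Wegener, I. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory Comput. Syst.*, 39, 525–544, 2006.

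Gordon, N.J., Salmond, D.J. and Smith, A.F.M. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings-F*, 140, 107–113, 1993.

Heine, K. and Crisan, D. Uniform approximations of discrete-time filters. *Adv. Appl. Probab.*, 40, 979–1001, 2008.

Hürzeler, M. and Künsch, H.R. Monte Carlo approximations for general state-space models. *J. Comput. Graph. Statist.*, 7, 175–193, 1998.

Jasra, A., Singh, S.S., Martin, J.S. and McCoy, E. Filtering via approximate Bayesian computation. *Stat. Comput.*, 22, 1223–1237, 2012.

Kleptsyna, M.L. and Veretennikov, A.Yu. On discrete time ergodic filters with wrong initial data. *Probab. Theory Relat. Fields*, 141, 411–444, 2008.

Knüfer, S. and Müller, M.A. Nonlinear full information and moving horizon estimation: robust global asymptotic stability. *Automatica*, 150, 110603, 2023.

LeGland, F. and Oudjane, N. Stability and uniform approximation of nonlinear filters using the Hilbert metric, and application to particle filters. *Ann. Appl. Probab.*, 14, 144–187, 2004.

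Nair, G.N. and Evans, R.J. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 413–436, 2004.

Rossi, V. and Vila, J.-P. Nonlinear filtering in discrete time: a particle convolution approach. *Annales de l'ISUP*, 50(3), 2006.

Sontag, E.D. and Wang, Y. Output-to-state stability and detectability of nonlinear systems. *Systems Control Lett.*, 29, 279–290, 1997.

Tong, X.T., Majda, A.J. and Kelly, D. Nonlinear stability of the ensemble Kalman filter with adaptive covariance inflation. *Commun. Math. Sci.*, 14, 1283–1313, 2016.

Ueda, R., Arai, T., Sakamoto, K., Kikuchi, T. and Kamiya, S. Expansion resetting for recovery from fatal error in Monte Carlo localization. *Proc. IEEE/RSJ IROS*, 2004.

van Handel, R. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.*, 119, 3835–3861, 2009.

Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A. and Kantas, N. Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411, 2026.
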